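# A Phase Transition in Estimating Functions with Singularity on Many Hypersurfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression functions on $[0,1]^D$ that are $\beta$-smooth on pieces cut out by $J$ hypersurfaces of smoothness $\alpha$. This is the model in which Imaizumi and Fukumizu (2022) showed an advantage of deep neural networks (DNNs). A piece may be any union of cells of the arrangement, so an estimator must learn which cell belongs to which piece. We determine the cost of this labeling. (i) We prove a sharp analogue of Warren's sign pattern bound for Hölder hypersurfaces: for $\alpha\ge1$, all but volume $\varepsilon$ of the cube is covered by $O(J^D\varepsilon^{-(D-1)/\alpha})$ cells. (ii) For $\alpha>1$, the minimax risk has a sharp threshold at $J=\frac{D-1}{\alpha+D-1}\log_2n$. There the cost of the singularities jumps from $Jn^{-\alpha/(\alpha+D-1)}$ to $(J^D/n)^{\alpha/(\alpha+D-1)}$. Above the threshold, knowing the hypersurfaces does not improve the rate. For $\alpha<1$, logarithmically many hypersurfaces change the exponent of $n$. (iii) DNNs attain these rates up to logarithmic factors, and for $\alpha\ge1$ we identify when they outperform all linear estimators.

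## 1 Introduction

One explanation of the success of DNNs is that composition lets them represent singularities efficiently. This can be made precise in nonparametric regression, where we observe i.i.d. pairs $(X_i,Y_i)\in[0,1]^D\times\mathbb R$ with
$$Y_i=f^*(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1}$$
Imaizumi and Fukumizu (2022) consider the following targets. The cube is cut by $J$ graphs of $\alpha$-smooth functions, the resulting cells are grouped into $M$ pieces, and $f^*$ is $\beta$-smooth on each piece. For fixed $J$, they show that DNNs attain, up to logarithms, the minimax rate
$$n^{-2\beta/(2\beta+D)}+n^{-\rho},\qquad \rho:=\frac{\alpha}{\alpha+D-1}.$$
The first term pays for the smooth functions, and the second for the hypersurfaces.

The model has a third unknown, namely the grouping of the cells into pieces. For fixed $J$ it disappears into the constant. However, $J$ smooth graphs can produce all $2^J$ possible cells, whereas $J$ hyperplanes produce only $O(J^D)$. We therefore ask: *how much does it cost to learn the labels of the cells, and can this be harder than finding the singularities?*

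Our first contribution is geometric. Smoothness does not limit the number of cells, but it limits how much of the cube the small cells can fill. For $\alpha\ge1$, the cells of volume at most $1/n$ have total volume $O((J^D/n)^\rho)$. No transversality is assumed and no logarithm is lost. The bound is attained once $J$ exceeds
$$J_n:=(1-\rho)\log_2n$$
by any fixed factor, and it is not attained when $J$ is smaller than $J_n$ by a fixed factor.

Our second contribution is the minimax risk. Up to constants and truncation at $1$, it is $n^{-2\beta/(2\beta+D)}$ plus the term in the following table. The constants are uniform in $J$ and $M\ge2$, and $\eta\in(0,1)$ is arbitrary.

| Smoothness | Number of hypersurfaces | Cost of the singularities | Lower bound comes from |
|---|---|---|---|
| $\alpha\ge1$ | $J\le(1-\eta)J_n$ | $Jn^{-\rho}$ | locating hypersurfaces |
| $\alpha\ge1$ | $J\ge(1+\eta)J_n$ | $(J^D/n)^\rho$ | labeling cells |
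| $\alpha<1$ | $J\ge C_*\log n$ | $Jn^{-\alpha/D}$ | labeling cells |

Between the first two rows, the cost jumps by the factor $(\log n)^{(D-1)(\alpha-1)/(\alpha+D-1)}$. In the third row, the exponent $\alpha/D$ is strictly smaller than the classical exponent $\rho$.

Third, we show that DNNs attain these rates up to logarithms, and we find the exact rate of linear estimators for $\alpha\ge1$.

The threshold has a simple explanation. Put all hypersurfaces in one slab of thickness $\ell^\alpha$. Over each of $\ell^{-(D-1)}$ boxes of side $\ell$, they can form a new grid with about $J^D$ cells. These grids have different sign vectors if some of the hypersurfaces spell out the address of the box in binary, which takes about $J_n$ hypersurfaces. When each cell has volume about $1/n$, a fixed fraction of the cells contains no observation, and their labels cannot be learned. The main work of this paper is to prove that no arrangement does worse.

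### 1.1 Related Studies

The exponent $\rho$ comes from the estimation of sets with smooth boundaries (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Petersen and Voigtlaender (2018) studied the approximation of piecewise smooth functions by DNNs. Imaizumi and Fukumizu (2019) and Kim et al. (2021) studied estimation with regions built from finitely many intersections of such sets. The closest work is Imaizumi and Fukumizu (2022), whose pieces are arbitrary unions of cells. Their upper bound is proportional to $M$, with an unspecified dependence on $J$, and their lower bound depends on neither. We know of no earlier result that quantifies the labeling cost.

Warren (1968) proved that $J$ polynomials of bounded degree have $O(J^D)$ sign vectors. Passing from polynomials to smooth functions by local Taylor approximation is the method of Yomdin (1985). Buhovsky et al. (2022) developed a multiscale version, which gives coarse Courant and Bézout theorems for a fixed number of functions. In our problem, approximating each hypersurface to accuracy $\varepsilon/J$ and applying Warren's bound gives $J^D(J/\varepsilon)^{(D-1)/\alpha}$ cells. This is too large by a power of $J$.

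To remove the loss, we use the polynomial partitioning theorem of Guth (2015). We also borrow from Chazelle (1993) the idea of counting vertices separately within a hierarchy of partitions. Random thickening as a way to simplify a union of sets appears in Agarwal et al. (2014). Our main new step is a sharp count of the vertices of randomly thickened smooth hypersurfaces, including nearly degenerate intersections.

The statistical lower bound is a missing mass argument in the spirit of Good (1953). For linear estimators and fixed $J$, the exponent $1/(D+1)$ is known for Lipschitz boundaries (Korostelev and Tsybakov, 1993) and for linear filters (Arias-Castro et al., 2012).

### 1.2 Paper Organization

Section 2 defines the estimator. Section 3 defines the function class and states the geometric results. Section 4 gives the rate of DNNs and the minimax rate, and Section 5 treats linear estimators. Section 6 concludes. All proofs are in the appendices.

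### 1.3 Notation

Let $I=[0,1]$, $[k]=\{1,\dots,k\}$, $D\ge2$ and $d=D-1$. The vector $x_{-i}$ is $x$ without its $i$-th coordinate. For $s>0$, put $s^\flat=\lceil s\rceil-1$ and
$$[f]_s=\max_{|a|=s^\flat}\sup_{x\ne y}\frac{|\partial^af(x)-\partial^af(y)|}{|x-y|^{s-s^\flat}}.$$
The Hölder ball $H_F^s$ consists of the $f$ for which $[f]_s$ and all derivatives of order at most $s^\flat$ are bounded by $F$. We fix $\alpha,\beta>0$, $F\ge2$ and $\eta\in(0,1)$.

Covering numbers are denoted by $\mathcal N$, and the smallest singular value by $s_{\min}$. All cubes are axis-parallel. The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on $\alpha,\beta,D,F,\eta$, the noise level and the bounds on the design density. They never depend on $n$, $J$, $M$, $K$, $\varepsilon$ or the hypersurfaces. We assume that $n$ exceeds such a constant.

## 2 Deep Neural Networks

In (1), the $\xi_i\sim N(0,\sigma^2)$ are independent of the $X_i$. The law $P_X$ of $X_i$ has a density on $I^D$ bounded away from zero and infinity.

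Let $\mathcal G(L,S,B)$ be the set of functions on $I^D$ that are bounded by $F$ and are realized by a ReLU network with at most $L$ layers and at most $S$ nonzero parameters, each of absolute value at most $B$. The DNN estimator is
$$\hat f^{DL}\in\operatorname*{argmin}_{f\in\mathcal G(L,S,B)}\ \sum_{i=1}^n(Y_i-f(X_i))^2.$$
We do not study the computation of this minimizer.

## 3 Characterization of Functions with Many Singular Hypersurfaces

**Arrangements and Cells**: An arrangement $\mathbf h$ consists of directions $\nu_j\in[D]$ and functions $h_j\in H_F^\alpha(I^d)$ for $j\in[J]$. Put
$$g_j(x)=x_{\nu_j}-h_j(x_{-\nu_j}),\qquad t(x)=(\operatorname{sign}g_j(x))_{j\in[J]},$$
with $\operatorname{sign}0=+$. The *cell* of $t\in\{+,-\}^J$ is $I_t=\{x\in I^D:t(x)=t\}$. It need not be connected.

**Piecewise Smooth Functions**: Let $\mathcal F_{J,M}$ be the set of functions
$$f=\sum_tf_t\mathbf 1_{I_t},\qquad f_t\in H_F^\beta(I^D),$$
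where the arrangement is arbitrary and at most $M$ of the $f_t$ are distinct. We identify functions that agree almost everywhere. This is the class $\mathcal F^{PS}_{\alpha,\beta,M}$ of Imaizumi and Fukumizu (2022), with $J$ displayed and with Hölder balls defined as in Section 1.3. It increases with $J$ and $M$. We write $\mathcal F_J=\mathcal F_{J,2^J}$.

### 3.1 Effective Number of Cells

For $K\in\mathbb N$, let $t^K(x)$ be the sign vector of $x$ after the $D(K-1)$ grid hyperplanes $x_i=k/K$ have been added to the arrangement. Thus $t^1=t$. Define
$$N(J,\varepsilon)=\begin{cases}J^D\varepsilon^{-d/\alpha},&\alpha\ge1,\\ \varepsilon\,(J/\varepsilon)^{D/\alpha},&\alpha\le1,\end{cases}\qquad\psi_n(J)=\begin{cases}(J^D/n)^\rho,&\alpha\ge1,\\ Jn^{-\alpha/D},&\alpha\le1.\end{cases}$$
The number $\psi_n(J)$ solves $N(J,\varepsilon)=n\varepsilon$.

**Theorem 1 (Effective Number of Cells).** *For every arrangement of $J$ hypersurfaces, every $\varepsilon\in(0,1]$ and every $K\in\mathbb N$, there is a set $E$ with $\operatorname{vol}(E)\le\varepsilon$ such that $t^K$ takes at most $C(N(J,\varepsilon)+K^D)$ values on $I^D\setminus E$.*

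For $\alpha\ge1$, the dependence on $J$ is the same as for hyperplanes. The grid contributes only an additive term, which is why $M$ will not appear in the rates.

### 3.2 Volume of Small Cells

Let
$$\mu_n(J)=\sup_{\mathbf h}\sum_{t:\ \operatorname{vol}(I_t)\le1/n}\operatorname{vol}(I_t).$$
We call $J$ *supercritical* if $\alpha\ge1$ and $J\ge(1+\eta)J_n$, or if $\alpha<1$ and $J\ge C_*\log n$. Here $C_*$ is a sufficiently large constant.

**Theorem 2 (Small Cells).** *For every $J$, we have $\mu_n(J)\lesssim\min\{1,\psi_n(J)\}$. If $J$ is supercritical, then*
$$\mu_n(J)\asymp\min\{1,\psi_n(J)\}.$$

The location of the threshold for $\alpha\ge1$ is exact. Indeed, if $J\le(1-\eta)J_n$, then $\mu_n(J)\le2^J/n\le n^{-\rho-\eta(1-\rho)}$. Theorem 2 also shows that neither exponent in $N(J,\varepsilon)$ can be lowered.

## 4 Generalization Error of Deep Neural Networks

Put $\Phi(\varepsilon)=\varepsilon^{-D/(2\beta)}+N(J,\varepsilon)$, and define
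$$\underline r_n=\min\{1,\ n^{-2\beta/(2\beta+D)}+Jn^{-\rho}\},\qquad\overline r_n=\min\{1,\ n^{-2\beta/(2\beta+D)}+\psi_n(J)\}.$$
If $\overline r_n<1$, then $\Phi(\overline r_n)\le2n\overline r_n$.

### 4.1 Approximation Result

**Theorem 3 (Approximation Error).** *Let $\varepsilon\in(0,1/2]$. If $L\ge C\log(J/\varepsilon)$, $S\ge C\Phi(\varepsilon)\log(J/\varepsilon)$ and $B\ge(J/\varepsilon)^C$, then*
$$\sup_{f\in\mathcal F_J}\ \inf_{g\in\mathcal G(L,S,B)}\|f-g\|_{L^2(I^D)}^2\lesssim\varepsilon.$$

The network computes the sign vector, compresses it to one integer, and looks up a Taylor polynomial in a table. Theorem 1 bounds the length of the table.

### 4.2 Generalization Result

**Theorem 4 (Generalization Error).** *For $J\le n$, there are $L\asymp\log n$, $S\asymp n\overline r_n\log n$ and $B=n^C$ such that*
$$\sup_{f^*\in\mathcal F_J}\mathbb E\|\hat f^{DL}-f^*\|^2_{L^2(P_X)}\lesssim\overline r_n\log^3n.$$

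### 4.3 Minimax Rate and Its Phase Transition

Let $\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|^2_{L^2(P_X)}$. To see the transition, we need an entropy bound without logarithms.

**Proposition 5 (Entropy Bound).** *For $\varepsilon\in(0,1]$, the entropy $\log\mathcal N(C\sqrt\varepsilon,\mathcal F_J,L^2(I^D))$ is at most $C\Phi(\varepsilon)$. If $\alpha\ge1$, it is also at most*
$$C\left\{\varepsilon^{-D/(2\beta)}+J(J/\varepsilon)^{d/\alpha}+2^JJ^C\log^2(2/\varepsilon)\right\}.$$

**Theorem 6 (Minimax Rate).** *For all $J\ge1$ and $M\ge2$, we have $\underline r_n\lesssim\mathcal R_n(\mathcal F_{J,M})\lesssim\overline r_n$. Moreover:*

*(i) If $\alpha\ge1$ and $J\le(1-\eta)J_n$, then $\mathcal R_n(\mathcal F_{J,M})\asymp\underline r_n$.*

*(ii) If $J$ is supercritical, then $\mathcal R_n(\mathcal F_{J,M})\asymp\overline r_n$. The lower bound already holds for a single arrangement, depending on $n$ and $J$, which is known to the estimator.*

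For $\alpha=1$, the two bounds agree for every $J$. For $\alpha>1$ and $J\lesssim\log n$, they differ by at most a power of $\log n$. Hence DNNs are minimax optimal up to logarithms for all $J\le n$ when $\alpha\ge1$, and for all supercritical $J\le n$ when $\alpha<1$.

## 5 Advantage of DNNs with Many Hypersurfaces

A *linear estimator* has the form $\hat f(x)=\sum_i\Upsilon_i(x;X_1,\dots,X_n)Y_i$. Let $\mathcal R_n^{\rm lin}$ be the minimax risk among these estimators.

**Proposition 7 (Rate of Linear Estimators).** *For $\alpha\ge1$, $J\ge1$ and $M\ge2$,*
$$\mathcal R_n^{\rm lin}(\mathcal F_{J,M})\asymp\min\{1,\ n^{-2\beta/(2\beta+D)}+(J^D/n)^{1/(D+1)}\}.$$

Since $\rho\ge1/D$ for $\alpha\ge1$, comparison with Theorems 4 and 6 gives the following.

**Corollary 8 (Advantage of DNNs).** *Let $\alpha\ge1$, $M\ge2$ and $J=\lfloor n^\theta\rfloor$ with $0\le\theta<1/D$. If*
$$\frac{1-D\theta}{D+1}<\frac{2\beta}{2\beta+D},$$
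*then the worst-case risk of $\hat f^{DL}$ is smaller than that of every linear estimator by a power of $n$. Otherwise a linear estimator attains the minimax rate.*

The condition does not involve $\alpha$, and it always holds when $\beta>1/2$. Thus, for $\alpha,\beta\ge1$, the advantage extends to the parameters where the linear lower bound $n^{-\alpha/(2\alpha+D-1)}$ of Imaizumi and Fukumizu (2022) does not separate the two methods.

## 6 Conclusion

With slightly more than $J_n$ hypersurfaces of smoothness $\alpha>1$, labeling the cells becomes harder than locating their boundaries. Its cost is the volume of the cells that are too small to be sampled, and Theorems 1 and 2 determine this volume. We have not determined the exact order for $\alpha>1$ inside the window $J=(1+o(1))J_n$, nor for $\alpha<1$ and growing $J<C_*\log n$. In these ranges, Theorem 6 places the risk between $\underline r_n$ and $\overline r_n$.

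## Appendix A. Proof Overview

The core of Theorem 1 is a local statement, Proposition 10. We thicken each hypersurface by a random amount and count the sign vectors that survive. Each survivor is charged either to a vertex, where $D$ thickened hypersurfaces meet, or to a component of an intersection of fewer hypersurfaces. A hierarchy of polynomial partitions shows that the second kind is of lower order. Vertices are counted by the area formula. A stopping time argument then gives the global result.

We use the following published results.

**(T1)** (Guth, 2015, Theorem 0.3.) Let $\Gamma$ be a finite set of algebraic hypersurfaces in $\mathbb R^D$ of degree at most $q$, and let $b\ge1$. There is a nonzero polynomial $P$ of degree at most $b$ such that each connected component of $\{P\ne0\}$ meets at most $C_{q,D}|\Gamma|/b$ members of $\Gamma$.

**(T2)** (Milnor, 1964; Warren, 1968.) An algebraic subset of $\mathbb R^k$ defined by polynomials of degree at most $q$ has at most $C_kq^k$ connected components. The same bound holds for $\{P\ne0\}$ when $\deg P\le q$.

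**(T3)** (Kurdyka and Parusiński, 2006; see also Kocel-Cynk, 2007.) For a semialgebraic family of subsets of $\mathbb R^k$, there are constants $W$ and $C$ with the following property. Every member is a union of at most $C$ sets, in each of which any two points $z,z'$ are joined by a piecewise $C^1$ path of length at most $W|z-z'|$.

**(T4)** (Area formula; Federer, 1969.) For a Lipschitz map $G:I^k\to\mathbb R^k$ and a measurable $\varphi\ge0$,
$$\int\varphi\,|\det\nabla G|\,dx=\int\sum_{x:\,G(x)=y}\varphi(x)\,dy.$$

**(T5)** (Kolmogorov and Tikhomirov, 1959.) $\log\mathcal N(\delta,H^\alpha_F(I^d),L^\infty)\lesssim\delta^{-d/\alpha}$.

**(T6)** (Schmidt-Hieber, 2020, Lemma 4.) If $f^*$ and all members of $\mathcal G$ are bounded by $F$, the least squares estimator over $\mathcal G$ has risk
$$\lesssim\inf_{g\in\mathcal G}\|g-f^*\|_{L^2(P_X)}^2+\frac{1+\log\mathcal N(1/n,\mathcal G,L^\infty)}n.$$

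**(T7)** Let $\delta\le1/2$. Every $h\in H_F^\alpha(I^d)$ is uniformly within $\delta$ of a ReLU network with depth $O(\log(1/\delta))$ and $O(\delta^{-d/\alpha}\log(1/\delta))$ bounded parameters (Schmidt-Hieber, 2020, Theorem 5). For a fixed polynomial on a fixed box, $O(\log(1/\delta))$ bounded parameters suffice (Yarotsky, 2017). Also, $\log\mathcal N(\delta,\mathcal G(L,S,B),L^\infty)\lesssim SL\log(2SLB/\delta)$ for $B\ge1$ (Schmidt-Hieber, 2020; Nakada and Imaizumi, 2020).

We also use two elementary facts. By Fubini's theorem, for a cube $Q\subset I^D$ of side $\ell$,
$$\operatorname{vol}\{x\in Q:|g_j(x)|\le s\}\le2s\ell^d.\tag{2}$$
Since $h_j$ oscillates by $O(K^{-\min(\alpha,1)})$ on a cube of side $1/K$,
$$\{g_j=0\}\text{ meets at most }CK^{D-\min(\alpha,1)}\text{ closed cubes of the grid of side }1/K.\tag{3}$$

## Appendix B. Proof of Theorem 1

### B.1 Counting Well-Conditioned Solutions

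**Lemma 9.** *Given $i,q\in\mathbb N$ and $L_0>0$, there are $A_0$ and $C$ with the following property. If $p:\mathbb R^i\to\mathbb R^i$ is a polynomial map of degree at most $q$ and $u:I^i\to\mathbb R^i$ is $L_0$-Lipschitz, then every equation $p(x)+u(x)=y$ has at most $C$ solutions with $s_{\min}(\nabla p(x))\ge A_0$.*

*Proof.* The sets $\{(x,p(x)):s_{\min}(\nabla p(x))\ge A\}$ form a semialgebraic family, whose parameters are $A$ and the coefficients of $p$. Take $W$ and $C$ from (T3), and fix $A=A_0>W(1+L_0)$.

Suppose that two solutions $x,x'$ lift to the same set of the decomposition. Along a connecting path $(x(s),z(s))$ we have $|\dot z|\ge A_0|\dot x|$. Since $p(x)-p(x')=u(x')-u(x)$,
$$A_0|x-x'|\le W\bigl(|x-x'|+|p(x)-p(x')|\bigr)\le W(1+L_0)|x-x'|.$$
Hence $x=x'$. ∎

### B.2 The Local Bound

**Proposition 10.** *Let $\alpha>1$ and $\kappa>0$. Suppose that $G_1,\dots,G_m:I^D\to\mathbb R$ satisfy $[G_j]_\alpha\le1$ and*
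$$\operatorname{vol}\{x\in Q:|G_j(x)|\le s\}\le2\kappa sw^d\tag{4}$$
*for every $s>0$ and every cube $Q\subset I^D$ of side $w$. Then $(\operatorname{sign}G_j)_{j\in[m]}$ takes at most $Cm^D$ values outside a set of volume at most $C\kappa$. The constant $C$ depends only on $\alpha$ and $D$.*

No bound on the lower derivatives of $G_j$ is assumed.

*Proof.* **Step (i). A hierarchy of partitions.** We use an integer $b\ge2$, chosen below. The constant $C_0\ge1$ will not depend on $b$. A *node* of depth $i$ consists of:

- an open cube $Q$ of the grid of side $b^{-i}$;
- a set $\Omega\subset Q$ that is a union of connected components of $\{P\ne0\}$, for a polynomial $P$ of degree at most $2D+i(D+1)b$;
- a list $\Lambda\subset[m]$ with $|\Lambda|\le m(C_0/b)^i$, such that $G_j$ has constant sign on $\Omega$ for every $j\notin\Lambda$.

The root has $\Omega=Q=(0,1)^D$, $P=\prod_lx_l(1-x_l)$ and $\Lambda=[m]$.

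To refine a node, let $T_j$ be the Taylor polynomial of $G_j$ of degree $\alpha^\flat$ at the center of $Q$. Then $|G_j-T_j|\le s:=Cb^{-i\alpha}$ on $Q$. For $j\in\Lambda$, choose $s_j\in[s,2s]$ generically, so that the nonempty sets $\{T_j=\pm s_j\}$ are distinct smooth hypersurfaces. Apply (T1) to them to obtain $P_1$ of degree at most $b$. Let $P_2$ be the product of the $D(b-1)$ affine functions whose zero sets cut $Q$ into $b^D$ equal cubes. By (T2), the set $\{P_1P_2\ne0\}$ has at most $C_0b^D$ components $O$. We discard the null set $\{P_1P_2=0\}$.

Say that $j\in\Lambda$ *crosses* $O$ if $O$ meets $\{|T_j|=s_j\}$, and *covers* $O$ if $|T_j|<s_j$ on $O$. If neither holds, then $G_j$ has constant sign on $O\cap Q$. At most $C|\Lambda|/b$ indices cross $O$.

Discard $\Omega\cap O$ if more than $|\Lambda|/b$ indices cover $O$. Otherwise, if $\Omega\cap O$ is nonempty, make it a child. Its polynomial is $PP_1P_2$, and its list consists of the crossing and covering indices. This is a node of depth $i+1$ when $C_0$ is large enough.

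A covering index satisfies $|G_j|\le3s$ on $O\cap Q$. By (4) and Markov's inequality, the volume discarded at this node is at most $Cb\kappa b^{-i(d+\alpha)}$. There are at most $(C_0b^D)^i$ nodes of depth $i$, and their sets $\Omega$ are disjoint. Now fix $b$ so large that
$$C_0^Db^{1-\alpha}\le1/2.\tag{5}$$
The total discarded volume is at most $Cb\kappa\sum_i(C_0b^{1-\alpha})^i\lesssim\kappa$. We stop at the least depth $k$ with $b^{k\alpha}\ge m$, and call the nodes of this depth *leaves*.

**Step (ii). Random thickening.** Let $\phi_v$ be the multilinear hat functions of the grid of side $w=b^{-k}$. Let $T_{j,v}$ be the Taylor polynomial of $G_j$ at the grid point $v$, and put $\tilde G_j=\sum_v\phi_vT_{j,v}$. This function is continuous, and it is a polynomial of bounded degree on each grid cube.

We have $\sum_v\phi_v=1$ and $|\nabla\phi_v|\lesssim1/w$. Taylor's theorem therefore gives $|\tilde G_j-G_j|\le C_1/m$ and $\operatorname{Lip}(\tilde G_j-G_j)\lesssim w^{\alpha-1}\le1$. Let $p_j$ be the Taylor polynomial of $G_j$ at the center of $I^D$. Then
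$$\tilde G_j=p_j+u_j,\qquad\deg p_j\le\alpha^\flat,\qquad\operatorname{Lip}(u_j)\lesssim1.\tag{6}$$

Let $\tau_1,\dots,\tau_m$ be independent exponential variables with mean $1/m$. Discard also $\bigcup_j\{|G_j|\le\tau_j+C_1/m\}$. By (4), its expected volume is $O(\kappa)$.

In a leaf $(Q,\Omega,\Lambda)$, call $x\in\Omega$ *free* if $|\tilde G_j(x)|\ge\tau_j$ for all $j\in\Lambda$. Every point that has not been discarded is free in its leaf, and $G_j$ and $\tilde G_j$ have the same sign there. It thus suffices to count, over all leaves, the vectors $(\operatorname{sign}\tilde G_j(x))_{j\in\Lambda}$ of free points.

For a free point, let $\Sigma(x)=\{j\in\Lambda:|\tilde G_j(x)|=\tau_j\}$. Call $x$ a *vertex* if $|\Sigma(x)|\ge D$.

**Step (iii). Sign vectors without a vertex.** Fix a leaf and a sign vector $t$ that is attained by a free point but by no vertex. Among the free points with this vector, choose $x$ for which $\Sigma=\Sigma(x)$ has the largest cardinality. Then $|\Sigma|\le d$. Let $Z$ be the connected component of $x$ in
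$$\{y\in\Omega:\tilde G_j(y)^2=\tau_j^2\text{ for all }j\in\Sigma\}.$$

The set $\{y\in Z:t_j\tilde G_j(y)\ge\tau_j\text{ for all }j\in\Lambda\}$ is nonempty and closed in $Z$. It is also open in $Z$. Indeed, the $\tilde G_j$ with $j\in\Sigma$ are constant on $Z$, and the other inequalities are strict by maximality. So this set is all of $Z$, and the pair $(\Sigma,Z)$ determines $t$.

Let $q_j$ be the polynomial that equals $\tilde G_j$ on $Q$. Since $\Omega$ is a union of components of $\{P\ne0\}$, the set $Z$ corresponds to a component of
$$\{(y,z)\in\mathbb R^{D+1}:zP(y)=1,\ q_j(y)^2=\tau_j^2\text{ for }j\in\Sigma\}.$$
By (T2), there are $O((k+1)^{D+1})$ such components.

Since $b^k\le bm$, we have $m(C_0/b)^k\gtrsim1$. Each leaf therefore has $O(m^d(C_0/b)^{kd})$ choices of $\Sigma$. By (5), the total over all leaves is at most a constant times
$$(C_0b^D)^k\,m^d(C_0/b)^{kd}(k+1)^{D+1}\le m^d\,b^{k\alpha}\,2^{-k}(k+1)^{D+1}\lesssim m^D.$$

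**Step (iv). The expected number of vertices.** Put $e_j(x)=\exp(-m|\tilde G_j(x)|)$, and in a given leaf put $\lambda(x)=\sum_{j\in\Lambda}e_j(x)$. Write $\tilde G_\Sigma=(\tilde G_j)_{j\in\Sigma}$.

Fix $\Sigma\subset\Lambda$ with $|\Sigma|=D$. The leaves do not depend on the $\tau_j$. Conditioning on $(\tau_j)_{j\in\Sigma}$ and using (T4), the expected number of free points with $\Sigma(x)\supset\Sigma$ equals
$$\int_\Omega m^D\prod_{j\in\Sigma}e_j\prod_{j\in\Lambda\setminus\Sigma}(1-e_j)\,|\det\nabla\tilde G_\Sigma|\,dx\ \le\ m^D\int_\Omega e^{D-\lambda}\prod_{j\in\Sigma}e_j\,|\det\nabla\tilde G_\Sigma|\,dx.\tag{7}$$

We pass to a well-conditioned minor by the usual maximal volume argument. Given a $D\times D$ matrix $V$ and $A\ge1$, choose a square submatrix $V'$, of size $i\ge0$, that maximizes $A^{-i}|\det V'|$. The empty matrix has determinant $1$. Then $|\det V|\le A^D|\det V'|$. If $i\ge1$, every minor of $V'$ of size $i-1$ has absolute value at most $|\det V'|/A$. Cramer's rule then gives $s_{\min}(V')\ge A/D$.

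For $\Sigma'\subset[m]$ and $U\subset[D]$ of the same size, define
$$\Delta_{\Sigma',U}=|\det\nabla_U\tilde G_{\Sigma'}|\ \mathbf 1\{s_{\min}(\nabla_U\tilde G_{\Sigma'})\ge A/D\},\qquad\Delta_{\emptyset,\emptyset}=1.$$
We have shown that $|\det\nabla\tilde G_\Sigma|\le A^D\sum_{\Sigma'\subset\Sigma,\,U}\Delta_{\Sigma',U}$.

Insert this into (7) and sum over $\Sigma$. For a fixed $\Sigma'$ of size $i$, the sum of $\prod_{j\in\Sigma\setminus\Sigma'}e_j$ over $\Sigma\supset\Sigma'$ is at most $\lambda^{D-i}$. Moreover, $\lambda^{D-i}e^{-\lambda}\lesssim1$. Since the leaves are disjoint,
$$\mathbb E[\text{number of vertices}]\lesssim A^Dm^D\sum_{i=0}^D\ \sum_{|\Sigma'|=|U|=i}\ \int_{I^D}\prod_{j\in\Sigma'}e_j\ \Delta_{\Sigma',U}\,dx.\tag{8}$$

Let $i\ge1$ and fix the coordinates outside $U$. By (6), the map $x_U\mapsto\tilde G_{\Sigma'}(x)$ has the form $p+u$ of Lemma 9, with a constant $L_0$. Choose the constant $A$ so that $A/D\ge A_0+L_0$ for every $i\le D$. Then $\Delta_{\Sigma',U}\ne0$ implies $s_{\min}(\nabla p)\ge A_0$. By (T4) and Lemma 9, the integral in (8) is at most
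$$C\int_{\mathbb R^i}e^{-m\|y\|_1}\,dy=C(2/m)^i.$$
For $i=0$ the integral is $1$. There are at most $m^i$ sets $\Sigma'$ of size $i$, so (8) is $O(m^D)$.

By Markov's inequality, some choice of the $\tau_j$ gives both $O(m^D)$ vertices and discarded volume $O(\kappa)$. Together with Step (iii), this proves the proposition. ∎

### B.3 From the Local Bound to the Global Bound

It suffices to obtain $\operatorname{vol}(E)\lesssim\varepsilon$, since we can then rescale $\varepsilon$. For a closed dyadic cube $Q$ of side $\ell_Q$, let $J_Q$ be the number of hypersurfaces of $\mathbf h$ that meet it. At most $D(K\ell_Q+1)$ grid hyperplanes meet $Q$. If $J_Q=0$, then $t^K$ takes $O(1+(K\ell_Q)^D)$ values on $Q$. In every partition into cubes, $\sum_Q(K\ell_Q)^D=K^D$.

**The case $\alpha\le1$.** Fix a dyadic $\ell\asymp(\varepsilon/J)^{1/\alpha}$. Subdivide $I^D$ dyadically until $J_Q=0$ or $\ell_Q=\ell$. By (3) and a geometric sum, there are $O(J\ell^{\alpha-D})=O(N(J,\varepsilon))$ final cubes. Those with $J_Q>0$ have total volume $O(J\ell^\alpha)=O(\varepsilon)$, and we take their union as $E$.

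**The case $\alpha>1$.** Fix $\gamma=(1+\alpha)/2$ and a dyadic $\ell_0\le1$ with $\ell_0^\alpha\asymp\varepsilon$. Call $Q$ *crowded at level $i\ge0$* if $\ell_Q=2^{-i}\ell_0$ and $J_Q\ge2^{-i\gamma}J$. Subdivide until $J_Q=0$ or $Q$ is crowded.

The process ends by the first level with $2^{i\gamma}\ge J$. Hence, by (3), the number of final cubes is
$$O(J^{1+d/\gamma}\ell_0^{-d})=O(N(J,\varepsilon)).$$
Also by (3), there are $O(2^{i(\gamma+d)}\ell_0^{-d})$ crowded cubes at level $i$. Each final one has $J_Q\le2^{-(i-1)\gamma}J$. For $i\ge1$ this holds because its parent is not crowded, and for $i=0$ it is trivial.

In a final crowded cube $Q=x_0+\ell_QI^D$, apply Proposition 10 to the functions
$$G(y)=\frac{g(x_0+\ell_Qy)}{F\ell_Q^\alpha},$$
where $g$ ranges over the defining functions of the hypersurfaces and grid hyperplanes that meet $Q$. We have $[G]_\alpha\le1$, and (2) gives (4) with $\kappa=F\ell_Q^{\alpha-1}$. After discarding volume $O(\ell_Q^{d+\alpha})$, the vector $t^K$ takes $O(J_Q^D+(K\ell_Q)^D)$ values on $Q$.

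Summing over the final crowded cubes gives
$$\sum_Q\ell_Q^{d+\alpha}\lesssim\ell_0^\alpha\sum_{i\ge0}2^{-i(\alpha-\gamma)}\lesssim\varepsilon,\qquad\sum_QJ_Q^D\lesssim J^D\ell_0^{-d}\sum_{i\ge0}2^{-id(\gamma-1)}\lesssim N(J,\varepsilon).$$
This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

**Upper bound.** Theorem 1 with $K=1$ gives $\mu_n(J)\le\varepsilon+CN(J,\varepsilon)/n$. If $\psi_n(J)\le1$, take $\varepsilon=\psi_n(J)$. Otherwise the bound is trivial.

**Lower bound for $\alpha\ge1$.** Put $J_1=\lceil J_n\rceil\le J$ and
$$k=\min\left\{1+\left\lfloor\frac{J-J_1}D\right\rfloor,\ \lfloor n^{1/D}\rfloor\right\},\qquad\frac1\ell=\left\lfloor(n/k^D)^{1/(\alpha+d)}\right\rfloor.$$
The first entry of the minimum is at least $(J-J_n)/D\gtrsim J$, so $k\gtrsim\min\{J,n^{1/D}\}$. Divide $I^d$ into boxes of side $\ell$. Their number is at most $n^{1-\rho}\le2^{J_1}$, so they can be given distinct addresses in $\{-1,1\}^{J_1}$.

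Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals $1$ on $[-1/4,1/4]^d$. On a box with center $z$, write $y=(x_{-D}-z)/\ell$ and $y_0=0$. With $\tau=c\ell^\alpha$ and $\nu_j=D$, define on this box
$$h_j=\tfrac12+\tau\phi(y)a_j(y).$$
For $j\le J_1$, the function $a_j$ is the constant equal to the $j$-th digit of the address. The next $D(k-1)$ functions $a_j$ are $y_i+s/(4k)$, for $0\le i\le d$ and $s\in[k-1]$. Any remaining hypersurfaces repeat $h_1$. For small $c$, all $h_j$ belong to $H_F^\alpha$, and $|h_j-1/2|\le\tau$.

Put $v=(x_D-1/2)/\tau$. Over each box, consider the region where $0<v-y_i<1/4$ for $0\le i\le d$. There $\phi(y)=1$. The first $J_1$ signs determine the box. The others cut the region into $k^D$ parallelepipeds, each of volume $\tau\ell^d(4k)^{-D}$. We obtain $N_0=k^D\ell^{-d}$ distinct cells, each of volume at least $4^{-D}\tau/N_0$. Since $n$ is large, $N_0\ge4$.

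Except for the two cells with constant sign vector, all cells lie in the slab $|x_D-1/2|\le\tau$. At most $N_0/4$ of those in the slab have volume above $8\tau/N_0$. Hence at least $N_0/4$ of our cells have volume at most
$$8\tau/N_0=8c\,\ell^{\alpha+d}k^{-D}\le1/n,$$
provided $c$ is small. Their total volume is at least $4^{-D-1}\tau\gtrsim(k^D/n)^\rho$, as required.

**Lower bound for $\alpha<1$.** Put $\varepsilon=\min\{1,c_1Jn^{-\alpha/D}\}$, and choose $k_0\ge0$ with $a:=2^{-k_0\alpha}\in(\varepsilon/2,\varepsilon]$. With independent random signs $\zeta_{k,i}$, let
$$W(s)=\sum_{k\ge k_0}2^{-k\alpha}\sum_{i\in\mathbb Z}\zeta_{k,i}\,(1-|2^ks-i|)_+.$$
Then $|W|\le C_\alpha a$, and
$$|W(s)-W(s')|\le2\sum_k2^{-k\alpha}\min\{1,2^k|s-s'|\}\lesssim|s-s'|^\alpha.$$
Let $\vartheta$ be independent of $W$ and uniform on $[-(C_\alpha+1)a,(C_\alpha+1)a]$. Put $u=c(W+\vartheta)$, with $c\le1$ so small that $|u|\le1$ and $[u]_\alpha\le1$.

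For each $p\in[D]$, take $m=\lfloor(J-2)/D\rfloor$ independent hypersurfaces of the form
$$x_D=x_1+u(x_p)\quad\text{if }p<D,\qquad\qquad x_1=x_D+u(x_D)\quad\text{if }p=D.$$
Add the two hyperplanes $x_D=x_1\pm ca$, and repeat one of them to reach $J$ hypersurfaces. All of these are admissible. Up to null sets, the slab $T=\{|x_D-x_1|<ca\}$ is a union of cells, and $\operatorname{vol}(T)\gtrsim\varepsilon$.

Let $x\ne x'$ lie in $T$, and choose $p$ with $\delta:=|x_p-x_p'|=\|x-x'\|_\infty$. The defining function of a hypersurface of type $p$ is $c(z(x)-\vartheta)$, where
$$z(x)=\pm(x_D-x_1)/c-W(x_p).$$
On $T$, the value $z(x)$ lies in the range of $\vartheta$. So this hypersurface separates $x$ from $x'$ with probability $\mathbb E|z(x)-z(x')|/(2(C_\alpha+1)a)$.

Take the least $k\ge k_0$ with $2^k\delta\ge2$. Some hat function of level $k$ is at least $1/2$ at $x_p$ and vanishes at $x_p'$. Conditioning on all the other signs gives
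$$\mathbb E|z(x)-z(x')|\ge2^{-k\alpha-1}\gtrsim\min\{a,\delta^\alpha\}.$$
Consequently,
$$\mathbb P(t(x)=t(x'))\le\exp\left(-c_2m\min\{1,\|x-x'\|_\infty^\alpha/a\}\right).$$

Integrating over $x'\in T$, the expected volume of the cell of $x$ is at most $e^{-c_2m}+C(a/m)^{D/\alpha}$. This is at most $1/(2n)$ when $C_*$ is large and $c_1$ is small. By Markov's inequality and Fubini's theorem, there is a realization in which half of $T$ lies in cells of volume at most $1/n$. ∎

## Appendix D. Proofs of Theorems 3 and 4

For all $\alpha>0$ and $\varepsilon\le1$, the definition of $N$ gives
$$J(J/\varepsilon)^{d/\alpha}\le N(J,\varepsilon).\tag{9}$$

*Proof of Theorem 3.* Let $K=\lceil\varepsilon^{-1/(2\beta)}\rceil$, and take $E$ from Theorem 1. Outside $E$, the vector $t^K$ takes $N_1\lesssim\Phi(\varepsilon)$ values. On each of its level sets, $f$ is within $CK^{-\beta}\le C\sqrt\varepsilon$ of a Taylor polynomial $\sum_{|a|\le\beta^\flat}c_ax^a$ with $|c_a|\le C$.

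*Signs.* Let $\delta=\varepsilon/J$, and approximate each $h_j$ within $\delta$ by a network $\tilde h_j$ from (T7). With $\chi(z)=z_+-(z-1)_+$, compute the $J'=J+D(K-1)$ numbers
$$\chi\bigl((x_{\nu_j}-\tilde h_j(x_{-\nu_j}))/\delta\bigr),\qquad\chi\bigl(K(x_i-k/K)/\varepsilon\bigr).$$
By (2), they equal the binary encoding $\mathbf b(x)$ of $t^K(x)$ outside a set of volume $O(\varepsilon)$.

*Compression.* A uniformly random $v\in[N_1^2]^{J'}$ has the same inner product with two given distinct binary vectors with probability at most $N_1^{-2}$. Hence, for some $v$, the map $\mathbf b\mapsto v\cdot\mathbf b$ is injective on the $N_1$ relevant vectors.

*Table.* For each multi-index $a$, interpolate the map $v\cdot\mathbf b\mapsto c_a$ piecewise linearly. This takes $O(N_1)$ ReLU units. The slopes are bounded because the knots are integers, and the knots are at most $J'N_1^2$.

Finally, approximate $(c,x)\mapsto\sum_ac_ax^a$ within $\varepsilon$ by (T7), and clip the output to $[-F,F]$. The error is $O(\sqrt\varepsilon)$ outside a set of volume $O(\varepsilon)$, and it is bounded everywhere. The depth is $O(\log(J/\varepsilon))$, and all parameters are at most $(J/\varepsilon)^C$. Including identity channels, the number of parameters is
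$$\lesssim(J\delta^{-d/\alpha}+K+N_1)\log(J/\varepsilon)\lesssim\Phi(\varepsilon)\log(J/\varepsilon),$$
by (9). ∎

*Proof of Theorem 4.* The claim is trivial if $\overline r_n=1$. Otherwise, apply Theorem 3 with $\varepsilon=\overline r_n/2$. Then $\Phi(\varepsilon)\lesssim n\overline r_n$ and $\log(J/\varepsilon)\lesssim\log n$. By (T7), the entropy of the network class at scale $1/n$ is $O(n\overline r_n\log^3n)$. Now apply (T6). ∎

## Appendix E. Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5.* By (T5), we can replace each $h_j$ by an element of a fixed $(\varepsilon/J)$-net contained in $H_F^\alpha$. If the functions $f_t$ are kept, this changes $f$ by $O(\sqrt\varepsilon)$ in $L^2$, by (2). Including the choice of directions, the logarithm of the number of resulting arrangements is $O(J(J/\varepsilon)^{d/\alpha})$. In view of (9), it remains to treat one fixed arrangement.

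For $\delta\in(0,1]$, take $K=\lceil\delta^{-1/(2\beta)}\rceil$, and take $E$ from Theorem 1 with volume at most $\delta$. Let $V_\delta$ be the space of functions that vanish on $E$ and are polynomials of degree at most $\beta^\flat$ on each level set of $t^K$ outside $E$. Then $\dim V_\delta\lesssim\Phi(\delta)$. Every $f$ built on the arrangement is within $C\sqrt\delta$ of $V_\delta$.

We pass from dimensions to entropy by the standard argument of Lorentz (1966). Let $k$ be the least integer with $4^{-k}\le\varepsilon$. Let $f_i$ be the projection of $f$ on $V_{4^{-i}}$, and put $f_{-1}=0$. For $0\le i\le k$, the increment $f_i-f_{i-1}$ lies in a ball of radius $C2^{-i}$ in a fixed space of dimension $O(\Phi(4^{-i}))$. Cover this ball at scale $2^{-k}2^{-(k-i)}$. Sums of the centers approximate $f$ within $O(2^{-k})$, and the logarithm of their number is
$$\lesssim\sum_{i=0}^k(k-i+1)\Phi(4^{-i})\lesssim\Phi(\varepsilon).\tag{10}$$
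This proves the first bound.

For the second bound, put $a=J^{D\alpha/d}$, and allow $E$ to have volume $a\delta$. If $a\delta>1$, take $E=I^D$. Since $N(J,a\delta)=\delta^{-d/\alpha}$, the dimension needed outside $E$ is $O(\delta^{-D/(2\beta)}+\delta^{-d/\alpha})$.

On $E$, use polynomials on all level sets of $t^{K'}$, where $K'=\lceil a^{1/(2\beta)}\rceil$. This adds dimension $O(2^JK'^D)=O(2^JJ^C)$. The squared error on $E$ is $O(a\delta K'^{-2\beta})=O(\delta)$. Using these dimensions in (10) gives the second bound. ∎

For the lower bounds, we use a standard form of Assouad's argument (Tsybakov, 2009, Chapter 2).

**Lemma 11.** *Let $A_1,\dots,A_k$ be disjoint sets of volume at most $1/n$, and let $f_0$ take values in $\{0,1\}$. Suppose that $\mathcal F$ contains every function obtained from $f_0$ by exchanging $0$ and $1$ on some of the $A_i$. Then $\mathcal R_n(\mathcal F)\gtrsim\sum_i\operatorname{vol}(A_i)$.*

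*Proof.* Put the uniform prior on these $2^k$ functions. For two of them that differ only on $A_i$, the Kullback–Leibler divergence of the samples is $nP_X(A_i)/(2\sigma^2)\le C$. The integral of the minimum of the two sample densities is therefore at least $e^{-C}/2$. For any estimate, the two losses on $A_i$ sum to at least $P_X(A_i)/2$. Hence the Bayes risk on $A_i$ is $\gtrsim\operatorname{vol}(A_i)$. Sum over $i$. ∎

*Proof of Theorem 6.* **Upper bounds.** Rates equal to $1$ are trivial. Otherwise, apply (T6) to a net from Proposition 5, clipped to $[-F,F]$. The first entropy bound, with $\varepsilon=\overline r_n$, gives $\mathcal R_n(\mathcal F_J)\lesssim\overline r_n$.

In case (i), use the second entropy bound with $\varepsilon=\underline r_n$. Its first two terms are at most $n\varepsilon$. Its third term is at most
$$n^{(1-\eta)(1-\rho)}(\log n)^C\lesssim n^{1-\rho}\le n\varepsilon.$$
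Thus $\mathcal R_n(\mathcal F_J)\lesssim\underline r_n$.

**Lower bounds.** For any fixed arrangement, the class contains $H_F^\beta(I^D)$. This gives the term $n^{-2\beta/(2\beta+D)}$ (Stone, 1982).

Next let $1/\ell=\lceil n^{1/(\alpha+d)}\rceil$ and $J'=\min\{J,\lfloor\ell^{-\alpha}\rfloor\}$. With boxes of side $\ell$ and $\phi$ as in Appendix C, define on each box
$$h_j=(j-1)/J'+c\,\ell^\alpha\omega\,\phi(y),\qquad j\in[J'].$$
Here $\omega\in\{0,1\}$ is chosen separately for each $j$ and each box. Let $f(x)$ be the parity of $\#\{j:x_D\ge h_j(x_{-D})\}$. Changing one $\omega$ flips $f$ on a set of volume $\asymp\ell^{\alpha+d}$, which is at most $1/n$. These sets are disjoint. Lemma 11 gives the lower bound $cJ'\ell^\alpha\gtrsim\min\{1,Jn^{-\rho}\}$. Hence $\mathcal R_n(\mathcal F_{J,2})\gtrsim\underline r_n$.

For (ii), fix an arrangement constructed in Appendix C. Apply Lemma 11 with $f_0=0$ to its cells of volume at most $1/n$. All the functions involved have at most two pieces. The resulting bound is $c\min\{1,\psi_n(J)\}$. ∎

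## Appendix F. Proof of Proposition 7

**Upper bound.** Let $\varepsilon<1$ be the claimed rate, and put $K=\lceil(n\varepsilon)^{1/D}\rceil$. Let $(\varphi_k)$ be an $L^2(P_X)$-orthonormal basis of the piecewise polynomials of degree at most $\beta^\flat$ on the grid of side $1/K$. The linear estimator
$$\sum_k\Bigl(\frac1n\sum_iY_i\varphi_k(X_i)\Bigr)\varphi_k$$
has variance $O(K^D/n)$. By (3), its squared bias is $O(K^{-2\beta}+J/K)$. All these terms are $O(\varepsilon)$.

**Lower bound.** The smooth term follows from Theorem 6. By monotonicity in $J$, we may assume $J\le n^{1/D}$. Put $a=J/12$, $\lambda=(nJ)^{1/(D+1)}\ge J$, and
$$\mathcal W=[-1/D,1/D]^d\times[1,4],\qquad\mathcal W_0=[-1/D,1/D]^d\times[2,4].$$
Draw $\omega$ uniformly from $a\mathcal W$ and $\vartheta$ uniformly from $[0,1]$, and let
$$f(x)=\operatorname{sign}\sin(2\pi(\omega\cdot x+\vartheta)).$$
Since $2\|\omega\|_1<J$, this function jumps across at most $J$ hyperplanes that meet $I^D$. Each of them is an admissible graph, so $f\in\mathcal F_{J,2}$.

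Fix $x$ and the design, and set
$$m(\xi)=\sum_i\Upsilon_i(x)e^{2\pi\mathrm i\,\xi\cdot(X_i-x)}-1.$$
By Parseval's identity in $\vartheta$, the squared bias at $x$, averaged over $\vartheta$, equals
$$\frac8{\pi^2}\sum_{k\ge1\text{ odd}}k^{-2}|m(k\omega)|^2.$$
For $k\in[\lambda/a,2\lambda/a]$, we have $ka\mathcal W\supset\lambda\mathcal W_0$. Averaging over $\omega$ thus bounds the mean squared bias below by $c(J/\lambda)|\bar m|^2$, where $\bar m$ is the average of $m$ over $\lambda\mathcal W_0$.

Write $\bar m=\sum_i\Upsilon_i(x)Z_i-1$, where $Z_i$ is the average of the $i$-th exponential. Plancherel's theorem gives $\mathbb E|Z_i|^2\lesssim\lambda^{-D}$. So $\sum_i|Z_i|^2\le Cn\lambda^{-D}$ with probability at least $1/2$. On this event, either $|\bar m|\ge1/2$, or the Cauchy–Schwarz inequality bounds the variance below by
$$\sigma^2\sum_i\Upsilon_i(x)^2\gtrsim\lambda^D/n.$$
Integrating over $x$, the average risk is at least
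$$c\min\{J/\lambda,\ \lambda^D/n\}=c\,(J^D/n)^{1/(D+1)}.\qquad∎$$

## References

P. K. Agarwal, S. Har-Peled, H. Kaplan and M. Sharir. Union of random Minkowski sums and network vulnerability analysis. *Discrete & Computational Geometry*, 52, 2014.

E. Arias-Castro, J. Salmon and R. Willett. Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. *SIAM Journal on Imaging Sciences*, 5, 2012.

L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin and V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347, 2022.

B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry*, 9, 1993.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

L. Guth. Polynomial partitioning for a set of varieties. *Mathematical Proceedings of the Cambridge Philosophical Society*, 159, 2015. arXiv:1410.8871.

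M. Imaizumi and K. Fukumizu. Deep neural networks learn non-smooth functions effectively. *AISTATS*, 2019.

M. Imaizumi and K. Fukumizu. Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. *Journal of Machine Learning Research*, 23, 2022.

Y. Kim, I. Ohn and D. Kim. Fast convergence rates of deep neural networks for classification. *Neural Networks*, 138, 2021.

B. Kocel-Cynk. Definable stratification satisfying the Whitney property with exponent 1. *Annales Polonici Mathematici*, 92:155–162, 2007.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Advanced Studies in Pure Mathematics*, 43:137–177, 2006.

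G. G. Lorentz. Metric entropy and approximation. *Bulletin of the American Mathematical Society*, 72, 1966.

E. Mammen and A. B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics*, 23, 1995.

J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21, 2020.

P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108, 2018.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 2020.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

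A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

Y. Yomdin. Global bounds for the Betti numbers of regular fibers of differentiable mappings. *Topology*, 24, 1985.
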